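# What Is a Fake Label Worth? A Phase Transition in Optimistic Batch Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to fill a batch of experiments is to pick the most promising candidate, invent a result for it, and repeat. The OAE-Seq algorithm of Pacchiano, Wulsin, Barton and Voloch does this with general function classes, using the midpoint of an optimistic and a pessimistic prediction. We ask how well it can do with the *best possible* fake labels. Let the model class be a norm ball of dimension $d$ on $M$ distinct arms, let the batch size be $b$, and let the radius of the ball be $\lambda$ times a bound on the norm of the response. We show that the optimal noiseless regret has three regimes. It is $\widetilde\Theta(d+b\sqrt{d\log M})$ for $\lambda=1$. It is $\Theta(d+b\log M)$ for $1<\lambda<3$, when $\log M\le d^{1/3}$. It is $\Theta(d+b)$ for $\lambda>3$, where the minimum norm interpolant gives optimal labels. The lower bounds hold for every randomized labelling rule. Midpoint labels can incur regret $\Omega(bd)$ for every fixed $\lambda$.

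## 1 Introduction

In a pooled genetic screen, a whole batch of knockouts must be chosen before any of their effects is seen. Pacchiano et al. (2023) model this as noiseless bandit optimization in which each arm is pulled at most once. In the realizable case, they bound the regret of their Optimistic Arm Elimination (OAE) method by the batch size times the Eluder dimension. The product arises because an optimistic learner can spend an entire batch on one direction. Their variant OAE-Seq counters this by giving each selected arm a fake label before selecting the next. They test it with midpoint labels and leave its analysis open.

For a Gaussian process, the uncertainty that remains after a fake label does not depend on the label's value. For a general class it does, and an invented value can eliminate the very models under which the best arm is good. We therefore treat the label as something to optimize, and ask how much of the product $bd$ it can remove.

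The answer depends on how much larger the model class is than the response requires.

| Slack | Regret with the best labels | Attained by |
|---|---|---|
| $\lambda=1$ | $\widetilde\Theta(d+b\sqrt{d\log M})$ | a random interpolant |
| $1<\lambda<3$ | $\Theta(d+b\log M)$, if $\log M\le d^{1/3}$ | a random interpolant |
| $\lambda>3$ | $\Theta(d+b)$ | the minimum norm interpolant |

Without slack and with $M=2^d$, no choice of labels improves on $bd$ by more than a factor $O(\log d)$. With slack above three, the cost of batching is independent of both $d$ and $M$, in every norm. The constant three cannot be lowered.

## 2 Related Work

**Fake Labels.** The kriging believer and constant liar heuristics are due to Ginsbourger et al. (2010). Desautels et al. (2014) analyze hallucinated observations for Gaussian processes, using enlarged confidence intervals and an initial exploration phase. Our slack plays a role similar to their enlargement. Sugiura et al. (2026) bound the Bayesian regret of labels sampled from a Gaussian process posterior. Jiang et al. (2018) compare several fictional labels in active search. We know of no earlier work that optimizes over all labelling rules or proves lower bounds against all of them.

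**Parallel Bandits.** The guarantees for parallel optimism in Chan et al. (2021) and Pacchiano et al. (2023) contain the batch size times a dimension. Takeno and Iwazaki (2026) remove the initial phase for batched Thompson sampling. Their general burn-in term is the batch size times an information gain, and they obtain sharper noiseless bounds for specific kernels. Schlisselberg et al. (2026) obtain a dimension-free cost of delay in linear bandits by elimination. In our setting too, regret $O(d+b)$ is easy if one abandons optimism: query a basis, then sort the arms. Our subject is what optimism with fake labels can achieve.

**Techniques.** We pass from a Bayesian bound to a worst-case one by a minimax argument in each round, as in Foster et al. (2021). One lower bound uses the tree codes of Schulman (1996). Another uses the block decomposition of Candès et al. (2006) and a union bound over subtrees from model-based compressed sensing (Baraniuk et al., 2010).

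## 3 Problem Definition

Let $\mathcal A$ be a finite set of arms. Let $\mathcal K\subset[-1,1]^{\mathcal A}$ be compact, convex and symmetric, so that it is the unit ball of a norm on its span. We assume this span has dimension at most $d$. Two arms are *copies* if every $f\in\mathcal K$ takes the same value on both. There are at most $M$ distinct arms up to copies.

The response $y_\star$ lies in $\mathcal K$. The learner uses the class $\mathcal F=\lambda\mathcal K$, where $\lambda\ge1$ is the *slack*. Examples include norm-constrained linear models, kernel balls, and two-layer networks of unrestricted width and bounded path norm.

In round $t$ the learner chooses a batch $B_t$ of $b$ arms from the unpulled set $\mathcal U_t$ and observes their exact responses. If $|\mathcal U_t|\le b$, it pulls all remaining arms and stops.

**Evaluation.** We use the regret of Pacchiano et al. (2023), summed until the pool is empty:
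$$\mathrm{Reg}=\sum_t\Big(\max_{B\subset\mathcal U_t,\ |B|=|B_t|}\ \sum_{a\in B}y_\star(a)-\sum_{a\in B_t}y_\star(a)\Big).$$
Each term lies in $[0,2b]$, so our upper bounds hold at every horizon. Our lower bounds are incurred within $O(d)$ rounds.

## 4 Optimistic Arm Elimination with Fake Labels

### 4.1 Label rules

We study OAE-Seq with exact optimism. The first batch is uniformly random. In later rounds, call $f\in\mathcal F$ *plausible* if it fits all observed responses and all fake labels of the current round. The *optimistic value* of an arm is its largest value under a plausible function.

> **One round of OAE-Seq.** Repeat $b$ times: select an available arm of largest optimistic value, and give it a fake label that leaves some function plausible. Then pull the selected arms and replace the fake labels by the responses.

A *label rule* chooses the fake labels and breaks ties. It may be randomized, and may depend on $\mathcal K$, $\lambda$ and the whole history.

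A rule *believes* $\mu$ in a round if it labels every selected arm $a$ by $\mu(a)$. The *midpoint rule* labels $a$ by the average of its largest and smallest plausible values. This is the ensemble rule of Pacchiano et al. (2023), with the ensemble replaced by the entire plausible set.

### 4.2 The statistical complexity of fake labels

Define
$$\mathcal R_\lambda(d,M,b)=\sup_{\mathcal A,\mathcal K}\ \inf_{\text{label rules}}\ \sup_{y_\star\in\mathcal K}\mathbb E[\mathrm{Reg}].$$

**Theorem 1.** *Fix $\lambda\ge1$. Let $d$ and $b$ be sufficiently large, and let $d\le M\le2^d$. Up to constants depending only on $\lambda$,*
$$\begin{aligned}
d+\frac{b\sqrt{d\log M}}{\log^{3/2}d}\ &\lesssim\ \mathcal R_\lambda\ \lesssim\ d+b\sqrt{d\log M}&&\text{if }\lambda=1,\\
d+b\min\{\log M,d^{1/3}\}\ &\lesssim\ \mathcal R_\lambda\ \lesssim\ d+b\log M&&\text{if }1<\lambda<3,\\
d+b\ &\lesssim\ \mathcal R_\lambda\ \lesssim\ d+b&&\text{if }\lambda>3.
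\end{aligned}$$

Theorem 1 follows from Theorems 2–5 and the elementary bound $\Omega(d+b)$ in Appendix B. The two upper bounds are proved in Appendix A.

**Theorem 2.** *Let $\lambda>3$ and $c=(\lambda-1)/(\lambda-3)$. Suppose that in each round the rule believes some $\mu\in\mathcal K$ that fits the observations, such as the minimum norm interpolant. Then*
$$\mathrm{Reg}\le\big(2+c^2(\lambda-1)\big)b+c(\lambda+1)d.$$

The threshold has a simple source. The believed function can be at distance $2$ from the response, while the class leaves room $\lambda-1$ around it.

**Theorem 3.** *For $1\le\lambda\le3$ there is a randomized rule such that, for every $y_\star\in\mathcal K$,*
$$\mathbb E[\mathrm{Reg}]\le2b+4d+b\min\Big\{\frac{576\ln(1+M)}{\lambda-1},\ 48\sqrt{d\ln(1+M)}\Big\}.$$

The idea is that optimistic values are concave in the labels. If posterior mean labels make an arm look unpromising, the true responses have a fair chance of doing the same.

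Over $T$ rounds, the additive $d$ in Theorem 2 and in the first bound of Theorem 3 can be replaced by $\dim_E(\mathcal K,\alpha)+\alpha bT$ for any $\alpha>0$. Here $\dim_E$ is the Eluder dimension of Russo and Van Roy (2013).

### 4.3 Limits of fake labels

The following results are proved in Appendix B.

**Theorem 4.** *Let $\lambda=1$, $b\ge1$ and $d_0\le d\le M\le2^d$. There is a class on which every label rule has worst-case expected regret at least $c\,b\sqrt{d\log M}/\log^{3/2}d$. For $M=2^d$ the bound improves to $c\,bd/\log d$. The constants $c,d_0>0$ are absolute.*

Every rule has regret at most $2b(d+1)$ by Lemma 7 below. So for $M=2^d$, the best labels are within a logarithmic factor of the worst.

**Theorem 5.** *Let $1\le\lambda<3$, and let $d,M,b$ be sufficiently large in terms of $\lambda$. There is a class on which every label rule has worst-case expected regret at least $c_\lambda b\min\{\log M,d^{1/3}\}$, where $c_\lambda>0$.*

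No fixed amount of slack rescues the midpoint rule.

**Theorem 6.** *There are absolute constants $c,C>0$ such that, for all $\lambda\ge1$ and $b,d\ge C\log(2\lambda)$, the midpoint rule has expected regret at least $c\,bd/\log(2\lambda)$ on some instance with $M\le d$.*

## 5 Conclusion

The value of fake labels is governed by the slack of the model class, with transitions at $1$ and at $3$. Our results favor enlarging the norm bound by a factor above three and labelling with the minimum norm interpolant.

Some questions remain. We have not determined the order of the regret at $\lambda=3$, or for $1<\lambda<3$ when $\log M\gg d^{1/3}$. The rule of Theorem 3 is not claimed to be computationally efficient. All results concern exact optimism with each arm pulled once, and do not cover the regularized neural approximations used in practice.

## Appendix A: Upper Bounds

### A.1 Optimistic values and their properties

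For $S\subset\mathcal A$ and $y\in\mathcal K$, define
$$\sigma_S(a)=\max\{g(a):g\in\mathcal K,\ g|_S=0\},\qquad u_S(a;y)=\max\{f(a):f\in\mathcal K,\ f|_S=y|_S\}.$$
Both decrease as $S$ grows, and $0\le\sigma_S\le1$. Convexity of $\mathcal K$ makes $u_S(a;y)$ concave in $y$. Since $(f-y)/2\in\mathcal K$ for $f\in\mathcal K$,
$$y(a)\le u_S(a;y)\le y(a)+2\sigma_S(a).\tag{1}$$
The *width* of a selected arm is $w(a)=\sigma_S(a)$, where $S$ consists of all arms selected before it, including those in its own batch.

**Lemma 7.** *At most $d$ selected arms have positive width. The widths in the first $T$ rounds sum to at most $\min\{d,\ \dim_E(\mathcal K,\alpha)+\alpha bT\}$. Under any label rule, a round $t\ge2$ in which all widths vanish has zero regret.*

*Proof.* View arms as linear functionals on the span of $\mathcal K$. An arm has positive width exactly when it is linearly independent of its predecessors. An arm of width above $\alpha$ is $\alpha$-independent of its predecessors, as witnessed by $0$ and the maximizer defining $\sigma_S(a)$. This proves the first two claims.

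If all widths in a round vanish, the observations determine the responses of all selected arms. The labels are then true and $y_\star$ stays plausible. Each selected arm has response equal to its optimistic value, which is at least the response of any available arm. ∎

Now fix a round $t\ge2$ with pulled set $S$ and unpulled set $\mathcal U$, where $|\mathcal U|>b$. Let $\mathcal K_t$ be the set of functions in $\mathcal K$ that fit the observations. Write $\sigma=\sigma_S$ and $u=u_S(\cdot\,;y)$, which is the same for all $y\in\mathcal K_t$. Primes denote quantities after the round, so $S'=S\cup B$ and $\mathcal U'=\mathcal U\setminus B$.

**Lemma 8.** *Suppose the rule believes $\mu\in\mathcal K_t$. Let $h$ be the optimistic value of the last arm of $B$ when it is selected. Then*
$$h\ge u_{S'}(x;\mu)+(\lambda-1)\sigma'(x)\qquad(x\in\mathcal U'),\tag{2}$$
$$\mu(a)\ge h-(\lambda+1)w(a)\qquad(a\in B).\tag{3}$$

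*Proof.* Let $f$ and $g$ attain $u_{S'}(x;\mu)$ and $\sigma'(x)$. Then $f+(\lambda-1)g$ is plausible throughout the round, and $x$ is available throughout. This gives (2).

The optimistic values of the selected arms decrease along the batch. So when $a$ is selected, some plausible $f$ has $f(a)\ge h$. The function $(f-\mu)/(\lambda+1)$ lies in $\mathcal K$ and vanishes on all earlier arms. This gives (3). ∎

### A.2 Proof of Theorem 2

Put $\kappa=\lambda-3$, so that $c=1+2/\kappa$. Define
$$\Phi=\max_{x\in\mathcal U}\big(u(x)+\kappa\sigma(x)\big),\qquad\Delta=\Phi-\Phi'\ge0.$$
Let $x\in\mathcal U'$ attain $\Phi'$. Since $u(x)\ge u'(x)$, we have $\kappa(\sigma(x)-\sigma'(x))\le\Delta$. By (1) and (2),
$$h\ge\mu(x)+(2+\kappa)\sigma'(x)\ge u(x)+\kappa\sigma'(x)-2\big(\sigma(x)-\sigma'(x)\big)\ge\Phi-c\Delta.$$

For $a\in B$, put $E=c\Delta+(\lambda+1)w(a)$. By (3), $u(a)\ge\mu(a)\ge\Phi-E$. The definition of $\Phi$ then forces $\kappa\sigma(a)\le E$. Hence
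$$y_\star(a)\ge u(a)-2\sigma(a)\ge\Phi-cE.$$

All responses in $\mathcal U$ are at most $\Phi$, so the round has regret at most $c^2b\Delta+c(\lambda+1)\sum_{a\in B}w(a)$. Since $-1\le\Phi\le1+\kappa$, the decrements $\Delta$ sum to at most $\lambda-1$. Apply Lemma 7 and add $2b$ for the first round. ∎

### A.3 Proof of Theorem 3

Now put $\kappa=\lambda-1\in[0,2]$ and $z=u+\kappa\sigma/2\in[-1,2]$. Let $N(v)$ be the number of distinct arms $x$ that have a copy in $\mathcal U$ and satisfy $z(x)>v$. The potential
$$\Psi=\int_{-1}^2\ln(1+N(v))\,dv$$
never increases and lies in $[0,3\ln(1+M)]$.

Fix $\rho\ge0$ with $\rho+\kappa>0$, and fix a tie-breaking order. Let $\mathcal B$ be the finite set of ordered batches obtained by believing some $\mu\in\mathcal K_t$. For $B\in\mathcal B$ and $y\in\mathcal K_t$, let $r(B,y)$ be the regret of the round and $w(B)$ the total width. Define
$$L(B,y)=r(B,y)-4w(B)-b\rho\,\mathbf 1[w(B)>0]-\frac{192\,b}{\rho+\kappa}\big(\Psi-\Psi'(B,y)\big).$$

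**Step 1: posterior mean labels.** Let $y$ have any finitely supported distribution on $\mathcal K_t$, and let $B$ be obtained by believing $\mu=\mathbb Ey$. We claim that $\mathbb EL(B,y)\le0$.

Put $\Phi=\max_{\mathcal U}z$ and $\gamma=\Phi-h$. By (2), $h\ge-1$. By (1) and (3),
$$\mathbb E\,r(B,y)\le b\Phi-\sum_{a\in B}\mu(a)\le b\gamma+4w(B).\tag{4}$$
The claim follows if $\gamma\le0$, and it follows from Lemma 7 if $w(B)=0$. Assume both are positive.

Fix $v\in[\Phi-\gamma/4,\Phi)$ and an arm $x$ counted by $N(v)$. We show that $x$ is absent from the count $N'(v)$ with probability at least $p_0=(\gamma+\kappa)/24$. This is clear if no copy of $x$ remains. Otherwise let $X=z(x)-z'(x)$. Concavity and (2) give
$$\mathbb Ez'(x)\le u_{S'}(x;\mu)+\tfrac\kappa2\sigma'(x)\le h-\tfrac\kappa2\sigma'(x).$$
Therefore $\mathbb EX\ge\frac34\gamma+\frac\kappa2\sigma'(x)$. By monotonicity and (1), we also always have
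$$\tfrac\kappa2\big(\sigma(x)-\sigma'(x)\big)\le X\le3\sigma(x).$$
Averaging the two lower bounds gives $\mathbb EX\ge\kappa\sigma(x)/4$. Note that $\sigma(x)>0$, because $\mathbb EX>0$.

Let $p=\mathbb P(X\ge\gamma/4)$. Then $\mathbb EX\le\gamma/4+3p\sigma(x)\le\mathbb EX/3+3p\sigma(x)$, so
$$p\ge\frac{2\,\mathbb EX}{9\sigma(x)}\ge\max\Big\{\frac\gamma6,\frac\kappa{18}\Big\}\ge p_0.$$
When $X\ge\gamma/4$ we have $z'(x)\le v$, as required.

Since $N(v)\ge1$, Jensen's inequality now yields
$$\mathbb E\ln(1+N'(v))\le\ln\big(1+(1-p_0)N(v)\big)\le\ln(1+N(v))-p_0/2.$$
Integrating over $v$ gives $\mathbb E[\Psi-\Psi']\ge\gamma(\gamma+\kappa)/192$. The claim follows from (4) and the inequality $\gamma\le\rho+\gamma(\gamma+\kappa)/(\rho+\kappa)$.

**Step 2: removing the prior.** By Step 1, the convex hull of the vectors $L(\cdot,y)\in\mathbb R^{\mathcal B}$, for $y\in\mathcal K_t$, misses the open positive orthant. Separation gives a probability vector $q$ on $\mathcal B$ with $\sum_Bq_BL(B,y)\le0$ for all $y\in\mathcal K_t$. The rule draws $B\sim q$ and believes a function that produces $B$.

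Summing over rounds and using Lemma 7,
$$\mathbb E[\mathrm{Reg}]\le2b+4d+b\rho d+\frac{576\,b\ln(1+M)}{\rho+\kappa}.$$
Take the better of $\rho=24\sqrt{\ln(1+M)/d}$ and, when $\kappa>0$, $\rho=0$. ∎

## Appendix B: Lower Bounds

We first verify the bound $\Omega(d+b)$. Take $b$ copies of each of $d\ge2$ arms, let $\mathcal K$ be the $\ell_1$ ball, and let $y_\star$ be the indicator of a uniformly random distinct arm. The first round costs at least $b/2$ in expectation. On average $(d-1)/2$ distinct arms are selected before the good one, and each costs $1$.

Each construction below includes so many copies of one designated arm that the first batch consists only of these copies with probability at least $1/2$. We condition on this event, losing a factor of two. We write $u\preceq v$ when the string $u$ is a prefix of $v$.

### B.1 Proof of Theorem 4

We use the following theorem of Schulman (1996). There is a finite alphabet $\Sigma$ such that, for every $n$, some map $C$ from nonempty binary strings of length at most $n$ to $\Sigma$ has this property: if two strings $u,v$ of length $j$ first differ at position $i$, then $C(u_{\le r})\ne C(v_{\le r})$ for at least half of the indices $r\in[i,j]$.

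**The instance.** Fix integers $k\ge2$ and $m\ge1$ with $n=km\ge4$. Let $\Theta$ be the set of concatenations of $m$ words from the $k$-word prefix code $\{1,01,\dots,0^{k-2}1,0^{k-1}\}$. It is the leaf set of a full binary tree with $2k^m-2$ non-root nodes. A uniform leaf has expected length at least $n/2$. Given that it passes through an internal node, it takes each child with probability at least $1/k$.

For a leaf $\theta$, padded with zeros if needed, and a node $u$ of length $j\ge1$, set
$$D(\theta,u)=\tfrac12\mathbf 1[C(\theta_{\le j})\ne C(u)]+\sum_{r=1}^{j-1}\frac{\mathbf 1[C(\theta_{\le r})\ne C(u_{\le r})]}{j-r}.$$
This equals $0$ if $u\preceq\theta$, and equals $1/2$ if the first difference is at position $j$. If the first difference is at $i<j$, the sum has at least $(j-i)/2$ terms of size at least $1/(j-i)$, so $D\ge1/2$. In all cases $D\le3/2+\ln n$.

Put $g=1/(8k)$ and $\varepsilon=g/(2n)$. There are $k$ stages $\ell=0,\dots,k-1$. Each $\boldsymbol\theta=(\theta^0,\dots,\theta^{k-1})\in\Theta^k$ defines a function $f_{\boldsymbol\theta}$:

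| Arm | Copies | Value |
|---|---|---|
| node $u$ of stage $\ell$ | $b+\lfloor b/2\rfloor$ | $-2\ell g-\varepsilon\lvert u\rvert-D(\theta^\ell,u)$ |
| reserve of stage $\ell$ | $nb$ | $-(2\ell+1)g$ |
| filler (designated) | many | $-1$ |

Let $\mathcal K=\operatorname{conv}\{\pm f_{\boldsymbol\theta}\}$. We divide all values by $2+\ln n$ at the end. The function $f_{\boldsymbol\theta}$ is affine in the indicators $\mathbf 1[C(\theta^\ell_{\le r})=s]$ for $s\in\Sigma$, so the dimension is at most $2|\Sigma|k^2m$. There are at most $2k^{m+1}$ distinct arms. We draw $\boldsymbol\theta$ uniformly and set $y_\star=f_{\boldsymbol\theta}$.

**Each round reveals at most one bit.** Observing a filler reduces the plausible set to $\operatorname{conv}\{f_{\boldsymbol\theta}\}$. We show by induction that, until all stages are finished, each round starts in the following state:

- The learner has learned exactly $\theta^0,\dots,\theta^{\ell-1}$ and a proper prefix $v$ of $\theta^\ell$.
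- The plausible set is the convex hull of the corresponding $f_{\boldsymbol\theta}$.
- No node below $v$ and no arm of a later stage has been pulled.

Call the remaining copies of known prefixes, and of reserves of earlier stages, *leftovers*. Their values are known and exceed all other optimistic values. They are therefore selected first and receive true labels. Call any further slots of the batch *open*.

A reserve of stage $\ell$ is always available during this stage, because at most $n$ of its rounds have open slots. This reserve beats all fillers, all arms of later stages, and all nodes known to be off the true paths. A strict descendant of $v0$ has a smaller value than $v0$ under every plausible function, by the properties of $D$. The same holds for $v1$. Both children have copies available throughout the round.

So every open slot receives $v0$, $v1$ or a reserve of stage $\ell$, whatever the labels. The first open slot receives a child, whose optimistic value is at least $-2\ell g-g/2$. Its response is an endpoint of its plausible range, so it reveals exactly the next bit and restricts the plausible set as claimed. This completes the induction.

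**Counting regret.** Compare the batch with the one that puts the correct child in all open slots. A wrong child loses $1/2$, and each child is wrong with conditional probability at least $1/k$. A reserve loses at least $g/2$. Each open slot therefore costs at least $1/(16k)$ in expectation.

Let $K_j$ be the number of open slots in the round that reveals bit $j$ of a stage. Suppose $K_j\le\lfloor b/2\rfloor$, and let $r\le K_j$ of these slots hold the correct child. That child leaves $b+\lfloor b/2\rfloor-r$ leftovers, so $K_{j+1}=b-\lfloor b/2\rfloor+r$. In all cases, then, $K_j+K_{j+1}\ge b/2$.

A stage thus has at least $\frac b2\,\mathbb E\lfloor|\theta^\ell|/2\rfloor\ge bn/16$ open slots in expectation. Summing over stages, and accounting for the conditioning and rescaling,
$$\mathbb E[\mathrm{Reg}]\ge\frac{b\,km}{512\,(2+\ln(km))}.$$

Take $m=\lfloor\ln M/\ln d\rfloor$ and $k=\lfloor\sqrt{d/(2|\Sigma|m)}\rfloor$. For large $d$ we have $k\ge4$ and $2k^{m+1}\le d^m\le M$, which gives the first claim. For the second, take $k=2$ and $m=\lfloor d/(8|\Sigma|)\rfloor$. ∎

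### B.2 Proof of Theorem 5

Put
$$\eta=\frac{\lambda-1}2,\qquad\tau=1-\eta>0,\qquad\delta=\frac\tau{36},\qquad W=\frac8\tau.$$
Let $n$ be large and $N=n^2$. Let $V$ be the set of nonempty binary strings of length at most $n$. A *subtree* is a subset of $V$ closed under taking nonempty prefixes. For a possibly empty string $v$ of length at most $n$, let $\varphi_v\in\{0,1\}^V$ be the indicator of its nonempty prefixes.

**Lemma 9.** *There is a matrix $A$ with $D=C_\lambda n^3$ rows and columns indexed by $V$ such that:*

1. *$\|A_S^\top A_S-I\|\le\delta/(30\sqrt n)$ for every subtree $S$ with $|S|\le N$.*
2. *For every $S\subset V$ with $|S|\le N$ and every $x\in[-2,2]^S$, some $g$ in the row space of $A$ equals $x$ on $S$ and satisfies $|g|\le\delta$ outside $S$.*

*Proof.* Take independent $\mathcal N(0,1/D)$ entries. The singular values of any fixed $s\le D$ columns lie within $(\sqrt s+r)/\sqrt D$ of $1$, except with probability $2e^{-r^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). By the Catalan bound, there are at most $4^{N+2}$ subtrees of size at most $N$. Taking $r=3n$ and $C_\lambda$ large gives item 1 with probability tending to one.

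Next take $s=\lceil144N/\delta^2\rceil$ and $r=2\sqrt{ns}$. A union bound over at most $2^{(n+1)s}$ sets shows that, with probability tending to one, any $s$ columns have singular values in $[1/2,3/2]$.

Let $h\in\ker A$. Split its coordinates into blocks $S_0,S_1,\dots$ of size $s$, in decreasing order of magnitude. Then
$$\tfrac12\|h_{S_0}\|_2\le\|Ah_{S_0}\|_2\le\tfrac32\sum_{i\ge1}\|h_{S_i}\|_2\le\frac{3\|h\|_1}{2\sqrt s}.$$
Hence $\|h_S\|_1\le\sqrt N\|h_{S_0}\|_2\le\delta\|h\|_1/4$, and so $\langle x,h_S\rangle\le\delta\|h_{S^c}\|_1$. No $h\in\ker A$ can therefore be strictly positive on the box $\{x\}\times[-\delta,\delta]^{S^c}$. By separation, this box meets the row space. ∎

**The instance.** Let $G$ be the set of vectors $g$ in the row space with $\|g-\varphi_v\|_\infty\le\delta$ for some $v$. The arms are $b$ copies of each leaf of $V$, one copy of every other node, and a designated reserve with enough copies to last $n$ rounds. Define
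$$f_g(u)=g(u)-\delta|u|/n,\qquad f_g(\text{reserve})=1-\tau/4.$$
Let $\mathcal K=\operatorname{conv}\{\pm f_g:g\in G\}$. We halve all values at the end. The dimension is at most $D+1$, and there are at most $2^{n+1}$ distinct arms.

Once a reserve has been observed, the remaining functions of $\lambda\mathcal K$ are the $f_g$ with $g\in(1+\eta)\operatorname{conv}G-\eta\operatorname{conv}G$. Call such a $g$ *admissible*. Every admissible vector has the form
$$g=(1+\eta)p-\eta q+z,\qquad p,q\in\operatorname{conv}\{\varphi_v\},\quad\|z\|_\infty\le\lambda\delta.\tag{5}$$
Conversely, on any set $S$ of at most $N-n$ nodes, each vector of the form (5) agrees with an admissible one. Indeed, item 2 gives elements of $G$ equal to $\varphi_v\pm z/\lambda$ on $S$ and on the prefixes of $v$. Combine these using the weights of $p$ and $q$ respectively.

**Every batch explores a narrow subtree.** Let $T=\lfloor c_1n\rfloor$, with $c_1=c_1(\lambda)>0$ so small that
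$$TW\le n-2,\qquad\binom{n+T}{T}W^T\le2^{n/2}.$$
We claim that in rounds $2,\dots,T+1$, the set $Q$ of nodes selected so far is always a subtree, and each round adds at most $W$ nodes of each length. We use induction over selections, so we may assume $|Q|\le TWn\le N-2n$.

Suppose a node $x\notin Q$ is selected. Let $g$, written as in (5), attain its optimistic value. Let $u$ be the shortest nonempty prefix of $x$ outside $Q$. No extension of $u$ belongs to $Q$.

Move all the weight that $q$ places on strings $v\succeq u$ to the parent of $u$, and reset $z(u)$ to $\lambda\delta$. This leaves $g$ unchanged on $Q$, and its value at $u$ becomes $(1+\eta)p(u)+\lambda\delta\ge g(x)$. By the converse above, an admissible vector has these values on $Q\cup\{u\}$. If $u\ne x$, the length penalty makes $u$ strictly preferable to $x$. Hence $u=x$, and $Q$ remains a subtree.

Since $x$ was selected while a reserve was available, $(1+\eta)p(x)+\lambda\delta\ge1-\tau/4$. If $|x|\ge2$, its parent $x^-\in Q$ therefore satisfies
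$$g(x^-)\ge1-\tau/4-\eta-2\lambda\delta=3\tau/4-2\lambda\delta.$$
This value is fixed for the rest of the round. Any representation $(\tilde p,\tilde q,\tilde z)$ of a function that is still plausible must have
$$(1+\eta)\tilde p(x^-)\ge3\tau/4-3\lambda\delta\ge\tau/2.$$
The values of $\tilde p$ on nodes of a given length sum to at most one. So the nodes of that length added in this round have at most $4/\tau$ parents, and there are at most $W$ of them. The claim follows.

**The best leaf is found slowly.** Draw a uniform leaf $\theta$ and an independent $\xi\sim\mathcal N(0,I_D)$. With $\nu=\delta/(6\sqrt n)$, define
$$Y^1=A^\top A\varphi_\theta+\nu A^\top\xi,\qquad Y^0=\varphi_\theta+\nu A^\top\xi,\qquad e=Y^1-Y^0.$$
Let $Q$ be a subtree with $|Q|\le N-n$. Applying item 1 to its union with the path of $\theta$ gives
$$\|e_Q\|_2\le\delta/30.\tag{6}$$
In particular $\|e\|_\infty\le\delta/30$. Each coordinate of $\nu A^\top\xi$ has variance at most $2\nu^2$. Thus $\|Y^1-\varphi_\theta\|_\infty\le\delta$, and hence $Y^1\in G$, except with probability $2^{n+2}\exp(-9n/4)=o(1)$.

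Let $\mathbb P^i$ be the law of the experiment in which responses come from $f_{Y^i}$. We halt the learner if no element of $G$ fits the responses, so the claim holds in both experiments. Let $E$ be the event that $\theta$ is selected by round $T+1$.

Under $\mathbb P^0$, fix $\xi$ and the learner's randomness. Since $Q$ is a subtree, the responses are determined by the longest prefix of $\theta$ in $Q$. The lengths of these prefixes over the $T$ rounds form a nondecreasing sequence in $\{0,\dots,n\}$. When the length increases, the prefix is one of at most $W$ new nodes. So there are at most $\binom{n+T}TW^T$ transcripts, and on $E$ the transcript determines $\theta$. Hence $\mathbb P^0(E)\le2^{-n/2}$.

Now fix $\theta$ and the learner's randomness. The two experiments adaptively reveal coordinates of Gaussian vectors with the same covariance and with means differing by $e$. Along any realized sequence of queries with node set $Q$, the conditional divergences sum to
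$$\tfrac12\,e_Q^\top(\nu^2A_Q^\top A_Q)^{-1}e_Q\le\|e_Q\|_2^2/\nu^2\le n/25,$$
by item 1 and (6). The chain rule bounds the divergence between the transcripts by $n/25$. Data processing then gives
$$\mathbb P^1(E)\le\frac{n/25+\ln2}{(n/2)\ln2}\le\frac14.$$

**Counting regret.** With probability at least $1/2$, the event $E$ fails and $\|Y^1-\varphi_\theta\|_\infty\le\delta$. Then $b$ arms of value at least $1-2\delta$ remain available in all $T$ rounds. Every pulled arm has value at most $1-\tau/4$, apart from fewer than $n$ prefixes of $\theta$, whose values are at most $1+\delta$. The regret is therefore at least $Tb\tau/6-n=\Omega_\lambda(bn)$ for large $b$.

Averaging over $Y^1\in G$ gives a fixed response with expected regret $\Omega_\lambda(bn)$. Take the largest $n$ with $2^{n+1}\le M$ and $C_\lambda n^3+1\le d$. ∎

### B.3 Proof of Theorem 6

We may assume $\lambda\ge3$. For smaller $\lambda$, use the class $\mathcal F$ and the response built for slack $3$, with all values divided by $3$. Put
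$$\tau=\frac{\lambda-1}{\lambda+1},\qquad\beta=\frac{1-\tau}2,\qquad m=\lceil\log_2(8/\beta)\rceil,\qquad J=\Big\lfloor\frac{d-1}{m+1}\Big\rfloor.$$

**The instance.** On $\mathbb R^{m+1}$, let
$$\ell(x)=\sum_{i\le m}2^{-i}x_i+2^{-m}x_{m+1},\qquad P_0=\{x\in[-1,\tau]^{m+1}:|\ell(x)|\le\beta\}.$$
Let $P$ consist of the vectors $(\alpha_1p_1,\dots,\alpha_Jp_J)$, where $p_j\in P_0$ and $\alpha$ is a probability vector. It is convex, contains $0$, and contains $-\tau P$.

The class $\mathcal F=\lambda\mathcal K$ has parameters $(s,x)$ in the convex hull of $\pm(\{1\}\times P)$ and $\pm(\lambda,0)$. The true parameter is $(1,0)$.

The slice of this parameter set at $s=1$ is exactly $P$. To see this, write a point of the slice as $\alpha(1,p)-\alpha'(1,p')+\gamma(\lambda,0)$ with $\alpha+\alpha'+|\gamma|\le1$. Then $1-\alpha+\alpha'\le\lambda(1-\alpha-\alpha')$, which says $\alpha+\alpha'/\tau\le1$. Hence $\alpha p-\alpha'p'\in P$.

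Choose numbers $\varepsilon_{j,i}\in(0,\tau/8)$ that increase lexicographically. The arms are:

- one *probe* of value $x_{j,i}-\varepsilon_{j,i}s$ for each $j\le J$ and $i\le m$;
- many copies of a designated *reserve* of value $\tau s/2$;
- $b$ copies of a *prize* of value $\frac{5\tau}8s+\frac\tau{4\beta}\sum_j\ell(x_j)$, where $x_j$ denotes block $j$.

Functions in $\mathcal K$ are bounded by one, and there are $Jm+2\le d$ distinct arms. The first round reveals $s=1$. From then on, the prize has optimistic value at most $7\tau/8$.

**The midpoint trajectory.** We show by induction that round $j+1$ selects the $m$ probes of block $j$, followed only by reserves.

Suppose the labels so far in this round impose $x_{j,1}=\dots=x_{j,i-1}=-\beta$. For $|r|\le1-\beta$, set $x_{j,i}=-\beta+r$, set the later coordinates of block $j$ to $-\beta-r$, and set all other blocks to zero. This point has $\ell(x_j)=-\beta$ and is plausible. So $x_{j,i}$ has plausible range $[-1,\tau]$. Probe $(j,i)$ is therefore the unique optimistic choice, and its midpoint label imposes $x_{j,i}=-\beta$.

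After $m$ such labels, every plausible point satisfies $\ell(x_j)\le-\beta+2^{-m}\le-7\beta/8$. This forces $\alpha_j\ge7/8$. The remaining probes now have optimistic value at most $\tau/8$. The prize has optimistic value at most
$$\frac{5\tau}8+\frac\tau4\Big(-\frac78+\frac18\Big)=\frac{7\tau}{16}<\frac\tau2.$$
Reserves therefore fill the rest of the batch, completing the induction.

The true value of the prize is $5\tau/8$, so each of these $J$ rounds costs at least $b\tau/8\ge b/16$. Since $m=O(\log(2\lambda))$, the theorem follows. ∎
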